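# A 1/4-Approximation for Summarization with Submodular Coverage and Spanning Tree Dispersion

Claude

*Autonomous unpublished manuscript*

## Abstract

Dasgupta, Kumar, and Ravi (2013) model a summary as a set of $k$ sentences that maximizes a non-negative monotone submodular coverage function plus a metric dispersion function. When dispersion is the cost of a minimum spanning tree, their main theorem gives a $1/(3\log k)$-approximation. Optimizing the two terms separately with published algorithms gives about $0.179$.

We give a randomized polynomial-time algorithm whose expected ratio is $1/4$. More strongly, its expected objective value is at least $1-1/e-\varepsilon$ times the coverage term plus $1/4$ times the dispersion term of every feasible summary. The guarantee extends to exact quotas on disjoint groups of sentences, and to the bases of any matroid with $0.193$ in place of $1/4$. For sum dispersion under a cardinality constraint, we raise the coefficient of coverage from $1/2$ to $1-1/e$ and keep the coefficient $1/2$ of dispersion.

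## 1 Introduction

An extractive summary has to cover its source without repeating itself. Coverage has diminishing returns and is well modeled by a submodular function. Repetition is more naturally measured by distances between the chosen sentences, and such measures are usually not submodular.

Dasgupta et al. (2013) therefore maximize $f(S)=g(S)+\delta h(S)$ over sets of $k$ sentences. Here $g$ is non-negative, monotone, and submodular, and $h$ is one of three metric dispersion functions. Their main theorem gives the ratio $1/2$ for the sum of pairwise distances, $1/4$ for the minimum distance, and $1/(3\log k)$ for the cost $h_{\rm t}$ of a minimum spanning tree. The last guarantee is the only one that deteriorates with $k$, and it is our main subject.

They also observe that a constant ratio follows from optimizing each term alone and keeping the better solution. If the two terms have approximation ratios $\beta$ and $\alpha$, this yields $\alpha\beta/(\alpha+\beta)$. With $\beta=1-1/e$ and the ratio $\alpha=1/4$ of Halldórsson et al. (1999), the result is $(e-1)/(5e-4)\approx0.179$. We know of no better published guarantee. This method is wasteful because each candidate ignores one term: to reach $1/4$ it would need $\alpha>0.41$.

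We show that the two ratios can be attained together. For any $\varepsilon>0$, our algorithm runs in polynomial time and returns a random set $S$ of exactly $k$ sentences such that
$$
\mathbb E f(S)\ \ge\ (1-1/e-\varepsilon)\,g(O)+\tfrac14\,\delta\,h_{\rm t}(O)\qquad\text{whenever } |O|=k .
$$
In particular, it is a $1/4$-approximation in expectation. The coefficient of $g$ is optimal up to $\varepsilon$. The coefficient of $h_{\rm t}$ equals the one that Halldórsson et al. obtain with no coverage term; we do not improve that special case.

The difficulty is that $h_{\rm t}$ is neither submodular nor monotone. One additional sentence can nearly halve it, so marginal gains are a poor guide. We replace $h_{\rm t}$ by a linear relaxation, optimize it jointly with $g$, and round with a negatively associated sample.

We also extend the result to quota and matroid constraints, and prove a similar two-coefficient guarantee for the sum measure. The paper is theoretical, and it makes no new claim about the minimum-distance measure.

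## 2 Related Work

For coverage alone, the greedy ratio $1-1/e$ (Nemhauser et al., 1978) is NP-hard to improve by a constant (Feige, 1998). For $h_{\rm t}$ alone, Halldórsson et al. (1999) prove the ratio $1/4$ and show that any constant above $1/2$ is NP-hard. Qian et al. (2022) revisit the combined objective with evolutionary algorithms, again with a guarantee that degrades logarithmically in $k$.

The other measures have received more attention. For the sum measure, Borodin et al. (2017) obtain $1/2$, which is tight under the planted clique assumption, and Zadicario and Milo (2026) give faster algorithms. Better ratios are known for distances of negative type (Cevallos et al., 2017) and in quasi-polynomial time (Abboud et al., 2022). For the minimum distance, Fahrbach et al. (2024) obtain $1/2-\varepsilon$ over sets of size at most $k$.

We borrow several tools:

- The construction in Lemma 1 is classical moat growing (Goemans and Williamson, 1995).
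- Charging the distance to a random sample against the sample's spanning tree comes from rent-or-buy network design (Gupta et al., 2007) and the a priori traveling salesman problem (Shmoys and Talwar, 2008). For fixed demands, our relaxation is the dual of the natural single-sink rent-or-buy program.
- We optimize by continuous greedy (Calinescu et al., 2011), with the time-dependent weights of Feldman (2021) and Harshaw et al. (2019).

What is new is to treat the demands as variables, so that the dual program relaxes spanning tree dispersion, and to round it to exactly $k$ sentences with no loss in coverage.

## 3 Framework

We first define the relaxation and the algorithm. We then prove four lemmas and derive the main theorem from them.

### 3.1 Preliminaries

Let $U$ be a set of $n$ sentences with a metric $d$; distinct sentences may be at distance zero. Let $2\le k\le n$. A *summary* is a subset of $U$ of size $k$. The objective is
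$$
f(S)=g(S)+\delta h(S),
$$
where $\delta\ge0$ and $g$ is non-negative, monotone, submodular, and given by a value oracle. The dispersion $h$ is either $h_{\rm t}(S)$, the cost of a minimum spanning tree on $S$, or $h_{\rm s}(S)=\sum_{\{u,v\}\subseteq S}d(u,v)$. We take $h=h_{\rm t}$ except in Section 3.5.

We write $S+u$ for $S\cup\{u\}$ and $S-u$ for $S\setminus\{u\}$. Also, $d(u,S)=\min_{v\in S}d(u,v)$ and $a^+=\max(a,0)$.

For $x\in[0,1]^U$, let $R(x)$ contain each $u$ independently with probability $x_u$. The multilinear extension of $g$ is $G(x)=\mathbb E\,g(R(x))$. It is nondecreasing in every coordinate and convex along every direction $\mathbf 1_{\{u\}}-\mathbf 1_{\{v\}}$ (Calinescu et al., 2011).

**Pivotal sampling.** Suppose $\sum_u x_u=k$, and fix a linear order on $U$. While $x$ is not integral, take its first two fractional coordinates $u,v$. The line through $x$ in direction $\mathbf 1_{\{u\}}-\mathbf 1_{\{v\}}$ meets $[0,1]^U$ in a segment. Move to one of its endpoints at random, so that the expected new point is $x$. The process ends at the indicator vector of a set $S$ (Srinivasan, 2001), with the following properties.

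- **(P1)** $|S|=k$, and $\Pr[u\in S]=x_u$ for all $u$.
- **(P2)** $\mathbb E\,g(S)\ge G(x)$.
- **(P3)** If $A\subseteq U$ and $v\notin A$, then $\Pr[v\in S,\ S\cap A=\emptyset]\ge x_v\Pr[S\cap A=\emptyset]$.

Property (P1) holds because each step preserves the coordinate sum and the mean. Property (P2) follows by applying Jensen's inequality at each step.

For (P3), we use the theorem that pivotal sampling in a fixed linear order is *negatively associated* (Dubhashi et al., 2007; Kramer et al., 2011). That is, any two nondecreasing functions of disjoint sets of coordinates of $\mathbf 1_S$ have non-positive covariance. Applying it to the indicators of $v\in S$ and of $S\cap A\ne\emptyset$ gives (P3).

### 3.2 Algorithm

The algorithm tries each sentence $r$ as a root. Let $U_r=\{u: g(\{u\})\le g(\{r\})\}$ and
$$
P_r=\Big\{x\in[0,1]^U:\ \sum_u x_u=k,\quad x_r=1,\quad x_u=0\text{ for }u\notin U_r\Big\}.
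$$
The restriction to $U_r$ serves only to control the errors from sampling and discretization.

To represent dispersion, we give each sentence $v$ a *potential* $\varphi_v:U\to\mathbb R_{\ge0}$. Let $Q_r$ consist of the pairs $(x,\varphi)$ with $x\in P_r$ and
$$
\varphi_v(r)=0\qquad\text{for all }v,\tag{1}
$$
$$
|\varphi_v(u)-\varphi_v(w)|\le x_v\,d(u,w)\qquad\text{for all }u,v,w,\tag{2}
$$
$$
\sum_{v\in U}|\varphi_v(u)-\varphi_v(w)|\le d(u,w)\qquad\text{for all }u,w.\tag{3}
$$
The *value* of $\varphi$ is $L(\varphi)=\sum_v\varphi_v(v)$.

The set $Q_r$ is a polytope, and it is nonempty whenever $P_r$ is. After adding a variable for each absolute value, linear optimization over $Q_r$ is a linear program with $O(n^3)$ variables and constraints.

Given $\varepsilon\in(0,1/3]$, put
$$
m=\lceil 2k^2/\varepsilon\rceil,\qquad N=\lceil4n^2/\varepsilon^2\rceil,\qquad c_i=(1-1/m)^{m-i}.
$$
The parameter $\rho>0$ below is the fraction of $L$ that the rounding is guaranteed to retain. In this section, $\rho=1/2$.

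**Algorithm 1.**

1. For each $r\in U$ with $P_r\neq\emptyset$:
   1. Set $x\leftarrow0$ and $\varphi\leftarrow0$.
   2. For $i=0,\dots,m-1$:
      - For $u\in U_r$, let $w_u$ be the average of $g(R+u)-g(R)$ over $N$ independent draws $R$ of $R(x)$. For $u\notin U_r$, let $w_u=0$.
      - Find $(y,\psi)\in Q_r$ maximizing $c_{i+1}\langle w,y\rangle+\delta\rho L(\psi)$.
      - Set $x\leftarrow x+y/m$ and $\varphi\leftarrow\varphi+\psi/m$.
   3. Round $x$ to a set $S_r$ by pivotal sampling.
2. Return the set $S_r$ with the largest value of $f$.

For each root, the final pair $(x,\varphi)$ is an average of $m$ points of $Q_r$, so it lies in $Q_r$. Hence $S_r$ is a summary containing $r$. The running time is polynomial in the input size and $1/\varepsilon$.

### 3.3 Analysis

We begin by showing that the relaxation captures half the dispersion of a summary.

**Lemma 1.** *If $\mathbf 1_O\in P_r$, then there is a $\varphi$ with $(\mathbf 1_O,\varphi)\in Q_r$ and $L(\varphi)=h_{\rm t}(O)/2$.*

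*Proof.* For $t>0$, let $H_t$ be the graph on $O$ that joins two sentences when their distance is less than $2t$. For a component $C$ of $H_t$, let
$$
B(C,t)=\{u\in U: d(u,C)<t\}.
$$
For fixed $t$ these sets are pairwise disjoint. Indeed, a common point would give an edge between two components by the triangle inequality.

Order $O$ with $r$ first, and call the first element of a component its *leader*. For $v\in O-r$, let $\varphi_v(u)$ be the Lebesgue measure of
$$
\{t>0:\ v\text{ is the leader of a component }C\text{ of }H_t,\text{ and }u\in B(C,t)\}.
$$
This is finite because $H_t$ is connected for large $t$. For all other $v$, let $\varphi_v\equiv0$.

The root lies in the set $B(C,t)$ of its own component, which it leads. By disjointness it lies in no other such set, so (1) holds.

To check (3), fix $u,w$ with $a=d(u,O)\le b=d(w,O)$. Let $p$ and $q$ be points of $O$ nearest to $u$ and $w$. By disjointness, $u\in B(C,t)$ exactly when $t>a$ and $p\in C$. Likewise, $w\in B(C,t)$ exactly when $t>b$ and $q\in C$.

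Put $\tau=(a+b+d(u,w))/2$. The triangle inequality gives $\tau\ge b$ and $d(p,q)\le2\tau$. So the number of sets $B(C,t)$ that contain exactly one of $u,w$ is

- zero for $t\le a$;
- one for $a<t\le b$;
- at most two for $b<t\le\tau$;
- zero for $t>\tau$, because $p$ and $q$ are then in the same component.

Each component has one leader, so integrating over $t$ gives
$$
\sum_v|\varphi_v(u)-\varphi_v(w)|\le(b-a)+2(\tau-b)=d(u,w).
$$
This proves (3). Constraint (2) follows from (3) for $v\in O$, and is trivial for $v\notin O$.

Finally, let $\kappa(t)$ be the number of components of $H_t$. Every leader lies in its own set $B(C,t)$, so $L(\varphi)=\int_0^\infty(\kappa(t)-1)\,dt$. By Kruskal's algorithm, $\kappa(t)-1$ is the number of edges of length at least $2t$ in a minimum spanning tree of $O$. The integral is therefore $h_{\rm t}(O)/2$. ∎

Next we give two lower bounds on the cost of a spanning tree. The first is useful when the chosen sentences are far from one another. The second is useful when they are close to the support of $x$.

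**Lemma 2.** *Let $(x,\varphi)\in Q_r$ and $r\in S\subseteq U$. Then*

*(i) $\displaystyle\sum_{v\in S-r}d(v,S-v)\le h_{\rm t}(S)$;*

*(ii) $\displaystyle\sum_{v\in U}\big(\varphi_v(v)-x_v\,d(v,S)\big)^+\le h_{\rm t}(S)$.*

*Proof.* Let $T$ be a minimum spanning tree of $S$, rooted at $r$. The edge from $v\in S-r$ to its parent has length at least $d(v,S-v)$. These edges are distinct, which proves (i).

For (ii), fix $v\in U$ and let $s$ be a point of $S$ nearest to $v$. By (2) and (1),
$$
\varphi_v(v)-x_v\,d(v,S)\le\varphi_v(s)=\varphi_v(s)-\varphi_v(r)\le\sum_{\{u,w\}\in T}|\varphi_v(u)-\varphi_v(w)|.
$$
The last step telescopes along the path from $s$ to $r$ in $T$. The right side is non-negative, so it also bounds the positive part of the left side. Summing over $v$ and applying (3) to each edge of $T$ gives (ii). ∎

For a random summary, the first bound pays for the distances subtracted in the second. The reason is that selecting $v$ can only make its neighborhood more likely to be empty.

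**Lemma 3.** *Let $(x,\varphi)\in Q_r$, and let $S$ be obtained from $x$ by pivotal sampling. Then $\mathbb E\,h_{\rm t}(S)\ge L(\varphi)/2$.*

*Proof.* Since $x_r=1$, the root is always in $S$. Fix $v\ne r$ and $t\ge0$, and let
$$
A_v(t)=\{u\in U-v:\ d(u,v)\le t\}.
$$
The event $d(v,S-v)>t$ is the event $S\cap A_v(t)=\emptyset$, and it is implied by $d(v,S)>t$. Thus (P3) gives
$$
\Pr[v\in S,\ d(v,S-v)>t]\ \ge\ x_v\Pr[S\cap A_v(t)=\emptyset]\ \ge\ x_v\Pr[d(v,S)>t].
$$
Integrate over $t$ and sum over $v\ne r$. Using $d(r,S)=0$ and Lemma 2(i), we get
$$
\sum_{v\in U}x_v\,\mathbb E\,d(v,S)\ \le\ \mathbb E\sum_{v\in S-r}d(v,S-v)\ \le\ \mathbb E\,h_{\rm t}(S).
$$
Lemma 2(ii) now yields
$$
L(\varphi)\ \le\ \mathbb E\,h_{\rm t}(S)+\sum_{v\in U}x_v\,\mathbb E\,d(v,S)\ \le\ 2\,\mathbb E\,h_{\rm t}(S).\qquad∎
$$

It remains to analyze the inner loop. The weights $c_i$ ensure that the usual loss of $1-1/e$ falls on coverage alone.

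**Lemma 4.** *Suppose $\mathbf 1_O\in P_r$. For every $\rho>0$, the final pair $(x,\varphi)$ computed for the root $r$ satisfies*
$$
\mathbb E\big[G(x)+\delta\rho L(\varphi)\big]\ \ge\ (1-1/e-\varepsilon)\,g(O)+\frac{\delta\rho}{2}\,h_{\rm t}(O).
$$

*Proof.* Let $M=g(\{r\})$. Since $r\in O$, we have $M\le g(O)$. Every marginal gain of an element of $U_r$ lies in $[0,M]$.

Let $x^i$ be the vector at the start of iteration $i$, and let $w^i,y^i,\psi^i$ be the objects computed in that iteration. Define
$$
\bar w^i_u=\mathbb E\big[g(R(x^i)+u)-g(R(x^i))\ \big|\ x^i\big],\qquad \Delta_i=\sum_{u\in U_r}|w^i_u-\bar w^i_u|.
$$
Given $x^i$, each estimate $w_u^i$ with $u\in U_r$ is unbiased and has variance at most $M^2/N$. Hence $\mathbb E\Delta_i\le nM/\sqrt N\le\varepsilon M/2$.

We first bound the gain of one step. Given $x^i$ and $y^i$, draw $R=R(x^i)$ and $D=R(y^i/m)$ independently. The set $R\cup D$ contains each $u$ independently with probability at most $x^{i+1}_u$. Also, $\Pr[D=\{u\}]\ge(y^i_u/m)(1-k/m)$. By monotonicity and the bound $\langle\bar w^i,y^i\rangle\le kM$,
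$$
G(x^{i+1})-G(x^i)\ \ge\ \sum_u\Pr[D=\{u\}]\,\bar w^i_u\ \ge\ \frac{\langle\bar w^i,y^i\rangle}{m}-\frac{k^2M}{m^2}.\tag{4}
$$

Next, compare $(y^i,\psi^i)$ with the feasible point from Lemma 1. The vector $y^i-\mathbf 1_O$ is supported on $U_r$ and has entries in $[-1,1]$. So replacing $w^i$ by $\bar w^i$ in this comparison costs at most $\Delta_i$. Submodularity and monotonicity give $\langle\bar w^i,\mathbf 1_O\rangle\ge g(O)-G(x^i)$. Therefore
$$
c_{i+1}\langle\bar w^i,y^i\rangle+\delta\rho L(\psi^i)\ \ge\ c_{i+1}\big(g(O)-G(x^i)\big)+\frac{\delta\rho}2h_{\rm t}(O)-\Delta_i.\tag{5}
$$

Combine (4) and (5), using $c_{i+1}\le1$ and $c_{i+1}(1-1/m)=c_i$:
$$
c_{i+1}G(x^{i+1})-c_iG(x^i)+\frac{\delta\rho}{m}L(\psi^i)\ \ge\ \frac{c_{i+1}}m\,g(O)+\frac{\delta\rho}{2m}h_{\rm t}(O)-\frac{\Delta_i}m-\frac{k^2M}{m^2}.
$$

Now sum over $i=0,\dots,m-1$. Since $c_m=1$, $G(0)\ge0$, and $L$ is linear, the left side sums to at most $G(x)+\delta\rho L(\varphi)$. The coefficient of $g(O)$ sums to $1-(1-1/m)^m\ge1-1/e$. The expected total error is at most
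$$
\varepsilon M/2+k^2M/m\le\varepsilon M\le\varepsilon g(O).\qquad∎
$$

We can now prove the main result.

**Theorem 5.** *Let $d$ be a metric, let $g$ be non-negative, monotone, and submodular, and let $h=h_{\rm t}$. For $\varepsilon\in(0,1/3]$, Algorithm 1 runs in time polynomial in the input size and $1/\varepsilon$. It returns a summary $S$ such that, for every summary $O$,*
$$
\mathbb E f(S)\ \ge\ (1-1/e-\varepsilon)\,g(O)+\frac\delta4\,h_{\rm t}(O).
$$
*In particular, it is a $1/4$-approximation in expectation.*

*Proof.* Choose $r\in O$ with the largest value of $g(\{r\})$. Then $\mathbf 1_O\in P_r$. Condition on the final pair $(x,\varphi)$ for this root. By (P2) and Lemma 3,
$$
\mathbb E[f(S_r)\mid x,\varphi]\ge G(x)+\delta L(\varphi)/2.
$$
Take expectations, apply Lemma 4 with $\rho=1/2$, and use $f(S)\ge f(S_r)$. The last claim follows from $1-1/e-1/3>1/4$. ∎

Since $f(S)$ never exceeds the optimum, one run achieves the ratio $1/4-\eta$ with probability at least $\eta$. The best of $\lceil\eta^{-1}\ln(1/p)\rceil$ independent runs therefore achieves it with probability at least $1-p$.

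### 3.4 Combining with an algorithm for dispersion alone

The ratio $1/4$ does not use the full coefficient of coverage in Theorem 5. This slack lets any better algorithm for dispersion alone carry over to the combined objective, at a better rate than $\alpha\beta/(\alpha+\beta)$.

**Corollary 6.** *Let $\beta=1-1/e-\varepsilon$. Suppose that maximizing $h_{\rm t}$ over summaries has a polynomial-time $\alpha$-approximation in expectation, with $\alpha\ge1/4$. Then maximizing $g+\delta h_{\rm t}$ has one with ratio*
$$
\frac{\alpha\beta}{\alpha+\beta-1/4}.
$$

*Proof.* Run both algorithms and keep the summary with the larger value of $f$. For every $p\in[0,1]$ and every summary $O$, the expected value is at least
$$
p\beta\,g(O)+\big(p/4+(1-p)\alpha\big)\,\delta h_{\rm t}(O).
$$
At $p=\alpha/(\alpha+\beta-1/4)$, both coefficients equal the stated ratio. ∎

### 3.5 The sum measure

Time-dependent weights also strengthen the guarantee for $h_{\rm s}$, with no relaxation needed. We use the following inequality of Borodin et al., stated as Lemma 1(i) by Dasgupta et al. (2013). If $|O|=k$ and $|S|=i<k$, then
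$$
\frac1{|O\setminus S|}\sum_{u\in O\setminus S}\ \sum_{v\in S}d(u,v)\ \ge\ \frac{i}{k(k-1)}\,h_{\rm s}(O).\tag{6}
$$

**Theorem 7.** *Let $d$ and $g$ be as in Theorem 5, and let $h=h_{\rm s}$. A deterministic algorithm with $O(nk)$ evaluations of $g$ finds a summary $S$ such that, for every summary $O$,*
$$
f(S)\ \ge\ (1-1/e)\,g(O)+\frac\delta2\,h_{\rm s}(O).
$$

*Proof.* Let $b_i=(1-1/k)^{k-i}$ and $S_0=\emptyset$. For $i=0,\dots,k-1$, form $S_{i+1}$ by adding an element $u\notin S_i$ that maximizes
$$
b_{i+1}\big(g(S_i+u)-g(S_i)\big)+\delta\sum_{v\in S_i}d(u,v).
$$

The set $O\setminus S_i$ is nonempty and has at most $k$ elements. Their marginal gains in $g$ are non-negative and sum to at least $g(O)-g(S_i)$. Averaging over them and using (6), the maximum is at least
$$
\frac{b_{i+1}}k\big(g(O)-g(S_i)\big)+\frac{\delta\,i}{k(k-1)}h_{\rm s}(O).
$$

Let $\Phi_i=b_i\,g(S_i)+\delta h_{\rm s}(S_i)$. Since $b_{i+1}-b_i=b_{i+1}/k$,
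$$
\Phi_{i+1}-\Phi_i\ \ge\ \frac{b_{i+1}}k\,g(O)+\frac{\delta\,i}{k(k-1)}h_{\rm s}(O).
$$
Sum over $i$, and use $\Phi_0\ge0$ and $\Phi_k=f(S_k)$. The two coefficients sum to $1-(1-1/k)^k\ge1-1/e$ and $\delta/2$. ∎

Under the complexity assumptions in Section 2, neither coefficient can be increased by a constant in polynomial time. This follows from the cases $\delta=0$ and $g\equiv0$.

## 4 Using the Framework

A summary often has to meet conditions beyond its size. It may need a prescribed number of sentences from each source, or at most one sentence from each comment. In both examples the feasible summaries are the bases of a matroid. Our relaxation of $h_{\rm t}$ does not depend on the constraint, so only $P_r$ and the rounding have to change.

Let $\mathcal M$ be a matroid of rank $k$ on $U$, given by an independence oracle. Redefine $P_r$ as the set of points in its base polytope with $x_r=1$ and $x_u=0$ for $u\notin U_r$. Separation over the base polytope, and decomposition of its points into bases, take polynomial time (Cunningham, 1984). Thus the linear programs in Algorithm 1 remain solvable in polynomial time. Lemmas 1, 2, and 4 hold with the same proofs.

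### 4.1 Quotas

**Corollary 8.** *Suppose $U$ is partitioned into groups, and a feasible summary contains a prescribed number of sentences from each group. Then the guarantee of Theorem 5 holds with $S$ and $O$ restricted to feasible summaries.*

*Proof.* Apply pivotal sampling independently in each group. The quotas are met, and (P1) and (P2) hold as before. Both probabilities in (P3) factor over the groups, so (P3) follows from its validity in the group containing $v$. The proofs of Lemma 3 and Theorem 5 now apply. ∎

### 4.2 General matroids

For a general matroid we use swap rounding (Chekuri et al., 2010). Given a point $x$ as a convex combination of bases, it returns in polynomial time a random base $S$ with marginals $x$ and $\mathbb E\,g(S)\ge G(x)$. Moreover, for every $A\subseteq U$,
$$
\Pr[A\subseteq S]\le\prod_{u\in A}x_u,\qquad \Pr[A\cap S=\emptyset]\le\prod_{u\in A}(1-x_u).\tag{7}
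$$
These inequalities can replace (P3) at the cost of a smaller constant.

**Theorem 9.** *Let $d$, $g$, and $\varepsilon$ be as in Theorem 5, and let $h=h_{\rm t}$. A randomized polynomial-time algorithm finds a base $S$ of $\mathcal M$ such that, for every base $O$,*
$$
\mathbb E f(S)\ \ge\ (1-1/e-\varepsilon)\,g(O)+\frac{e-1}{4e-2}\,\delta\,h_{\rm t}(O).
$$
*In particular, it is a $0.193$-approximation in expectation.*

*Proof.* Run Algorithm 1 with swap rounding and $\rho=(e-1)/(2e-1)$. By Lemma 4 and the argument for Theorem 5, it suffices to show that rounding any $(x,\varphi)\in Q_r$ gives $\mathbb E\,h_{\rm t}(S)\ge\rho L(\varphi)$.

If $v=r$ or $x_v=0$, then (1) and (2) give $\varphi_v(v)=0$. Fix any other $v$. Put $a=\varphi_v(v)/x_v$ and $\mu(t)=\sum_{u\in A_v(t)}x_u$, with $A_v(t)$ as in Lemma 3.

A union bound and the first inequality of (7), applied to pairs, give
$$
\Pr[v\in S,\ d(v,S-v)>t]\ \ge\ x_v\,(1-\mu(t))^+.
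$$
The second inequality of (7) gives
$$
\Pr[d(v,S)\le t]\ \ge\ 1-e^{-\mu(t)}\ \ge\ (1-1/e)\min\{1,\mu(t)\}.
$$
Since $(1-\mu)^++\min\{1,\mu\}=1$, it follows that
$$
x_v\ \le\ \Pr[v\in S,\ d(v,S-v)>t]+\frac e{e-1}\,x_v\Pr[d(v,S)\le t].
$$

Integrate over $t\in[0,a]$, using $\int_0^a\Pr[d(v,S)\le t]\,dt=\mathbb E\,(a-d(v,S))^+$. This yields
$$
\varphi_v(v)\ \le\ \mathbb E\big[\mathbf 1_{v\in S}\,d(v,S-v)\big]+\frac e{e-1}\,\mathbb E\big(\varphi_v(v)-x_v\,d(v,S)\big)^+.
$$
Summing over these $v$ and applying both parts of Lemma 2, we obtain
$$
L(\varphi)\ \le\ \Big(1+\frac e{e-1}\Big)\,\mathbb E\,h_{\rm t}(S)=\frac{\mathbb E\,h_{\rm t}(S)}\rho.\qquad∎
$$

## 5 Conclusions

We gave a randomized $1/4$-approximation for monotone submodular coverage plus metric spanning tree dispersion, under a cardinality constraint or exact group quotas. The algorithm keeps the essentially optimal coefficient $1-1/e-\varepsilon$ on coverage. It extends to the bases of any matroid with dispersion coefficient $(e-1)/(4e-2)$.

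Two questions remain. First, the hardness bound for the spanning tree measure is $1/2$, and we do not know that the factor two in Lemma 3 is tight. Any improvement there would raise the ratio for the whole objective. Second, Algorithm 1 solves many linear programs and is much slower than the greedy algorithm of Dasgupta et al. A fast deterministic method with the same guarantee would be useful in practice.
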